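# THE LAW OF THE LOGARITHM FOR EMPIRICAL PROCESSES: THE CASE OF GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

We determine how fast the dimension $d$ may grow before Stute's laws of the logarithm fail, and we find the laws that replace them. Suppose that the density varies by a bounded factor on each window, that neither the density nor the domain is smaller than exponential in $d$, and that each window holds enough observations. Then every bounded kernel of bounded support and small effective volume $v$ has, with probability tending to one, a standardized maximal deviation of at least $(1-o(1))(2\ln v^{-1}+d\ln d)^{1/2}$. This bound is attained. For log-concave kernels we obtain the exact norming. For a convex window it is governed by the least surface area of the window's affine images. Exact laws are also given for the oscillation moduli of the uniform empirical process.

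*AMS 2020 subject classifications.* Primary 60F15, 60G17; secondary 62G07, 52A23.

*Key words and phrases.* Oscillation modulus, kernel density estimator, growing dimension, sharp Young inequality, minimal surface area.

## 0. Introduction

This paper shows how far the laws of the logarithm of Stute (1984) extend when the dimension grows with the sample size. For fixed $d$ and bandwidth $a$, Stute treated the oscillation modulus, its version standardized rectangle by rectangle, and kernel density estimators. Suitably scaled, all three are asymptotic to $\sqrt{2\ln a^{-d}}$. Thus one may count disjoint windows and ignore their shape.

The refinements by Einmahl and Ruymgaart (1987) and Mason (2004) also keep $d$ fixed. In growing dimension the global deviation of the uniform empirical process has order $\sqrt d$ for $n\ge d$ (Heinrich et al., 2001; Doerr, 2014). We know of no exact law for its local deviations.

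In high dimension, nearly disjoint windows far outnumber disjoint ones, and the shape enters the leading term. Under the growth conditions stated below, the correct norming is $\sqrt{2L}$, with $L$ as follows.

| Statistic | $L$ |
|---|---|
| oscillation modulus | $d\ln(d(1-a)/a)$ |
| standardized modulus | $d\ln(d^2/a)$ |
| product of a fixed even Lipschitz log-concave kernel | $d\ln(\sqrt d/a)$ |
| convex window $D$ of volume one | $d\ln(\partial(D)/a)$ |

Here $\partial(D)$ is the least surface area of an affine image of $D$ of volume one. The first two lines concern the uniform distribution, and the others concern densities satisfying (3.2).

The main lower bound, Theorem 3.1, requires no smoothness or positivity of the kernel. It shows that no bounded kernel of bounded support avoids a term $\frac12d\ln d$ in $L$. In particular, for uniform samples and $a^d=n^{-\beta}$, $0<\beta<1$, Stute's norming is correct for the first three statistics in the table if and only if $d=o(\ln n/\ln\ln n)$.

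Section 1 gives two exponential estimates. They are applied to oscillation moduli in Section 2, to kernels in Section 3, and to convex windows in Section 4. Section 5 draws a consequence for coverings. The longer proofs are collected in Section 6.

For each $d$, let $\xi_1,\xi_2,\dots$ be independent with law $\mu$ on $\mathbb R^d$. All samples live on one complete probability space, with arbitrary dependence between different dimensions. Let $\mu_n$ be the empirical measure, and put
$$\alpha_n(\phi)=n^{1/2}(\mu_n\phi-\mu\phi),\qquad \alpha_n(I)=\alpha_n(1_I).$$
We write $|I|$ for Lebesgue measure, $\|\cdot\|_p$ for Lebesgue norms and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. A bracket of width $u$ is a set $\{\phi:g\le\phi\le g'\}$ with $\|g'-g\|_\mu\le u$. The sequences $d=d_n$ and $a=a_n$ need not be monotone. Positive constants $c,C$ never depend on $n$ or $d$.

## 1. Local deviations

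Consider a sequence of problems, each given by $n$, $d$, $\mu$, a class $\mathscr F$ of Borel functions with $\|\phi\|_\mu\le1$, and a number $L\to\infty$. The index of the sequence is suppressed. We assume one of two regimes.

**(G)** $\sqrt{L/n}\,\sup_{\mathscr F}\|\phi\|_\infty\to0$. Put $\gamma=0$ and $x_0=\sqrt2$.

**(P)** Each $\phi\in\mathscr F$ is $U$ times an indicator, with a common real $U$, and $U\sqrt{L/n}\to\gamma\in(-1,\infty)\setminus\{0\}$. Let $x_\gamma$ be the positive root of $h(1+\gamma x)=\gamma^2$, where $h(y)=y\ln y-y+1$.

The lower bound needs only near orthogonality.

**(O)** For each $\rho>0$, $\mathscr F$ contains at least $e^{L-o(L)}$ functions of norm one, any two of which satisfy $\mu|\phi\phi'|\le\rho$.

**THEOREM 1.1.** *Assume (G) or (P), and (O). For each $\delta>0$ there is $c>0$ such that eventually*
$$\mathbb P\big(\sup\nolimits_{\mathscr F}\alpha_n(\phi)<(x_\gamma-\delta)\sqrt L\big)\le e^{-cL}.$$

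For the matching upper bound we add two conditions. Distances are those of $L^2(\mu)$.

**(N)** For each $\varepsilon>0$, $\mathscr F$ has an $\varepsilon$-dense subset with at most $e^{L+o(L)}$ elements.

**(B)** $d=o(L)$, and for some constant $B$, $\mathscr F$ is a union of at most $e^{BL}$ subclasses, each covered by $(B/u)^{Bd}$ brackets of width $u$ for every $0<u\le1$.

**THEOREM 1.2.** *Assume (G) or (P), and (O), (N), (B). Let $\eta\to0$. For each $\delta>0$ there is $c>0$ such that eventually, with probability at least $1-e^{-cL}$,*
$$\big|L^{-1/2}\sup\nolimits_{\mathscr F'}\alpha_k(\phi)-x_\gamma\big|\le\delta$$
*for all $n\le k\le(1+\eta)n$ and all $\eta$-dense subsets $\mathscr F'$ of $\mathscr F$.*

Only (N) has to be sharp in the exponent. This matters because the brackets we can construct for a general kernel are far more numerous than $e^L$.

## 2. Asymptotic results

Every exact limit in probability below comes from Theorem 1.2. It therefore holds along any sequence of problems satisfying the hypotheses, and a fixed deviation from the limit eventually has probability at most $e^{-cL}$. Almost sure statements require
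$$L/\ln\ln n\to\infty.\tag{2.1}$$

In this section $\mu$ is uniform on $[0,1]^d$. Let $\mathscr J(b,a)$ be the class of rectangles $\prod(x_i,y_i]\subset[0,1]^d$ with all side lengths in $[b,a]$, and put
$$\omega_n(a)=\sup\{|\alpha_n(I)|:I\in\mathscr J(0,a)\}.$$

**THEOREM 2.1.** *Let $L=d\ln(d(1-a)/a)$. If $a^d\to0$ and $na^d/L\to\infty$, then*
$$\omega_n(a)/\sqrt{2a^dL}\to1$$
*in probability, and almost surely under (2.1).*

Here $a$ may tend to one, so $d$ may be almost as large as $n$.

**THEOREM 2.2.** *Fix $0<q<1$, and let $L=d\ln(d^2/a)$. If $a\le\frac12$, $a^d\to0$ and $n(qa)^d/L\to\infty$, then*
$$\sup_{I\in\mathscr J(qa,a)}\frac{|\alpha_n(I)|}{\sqrt{2\mu(I)L}}\to1$$
*in probability, and almost surely under (2.1).*

**COROLLARY 2.3.** *Under the hypotheses of either theorem, the conclusion holds with Stute's $\ln a^{-d}$ in place of $L$ if and only if $\ln d=o(\ln a^{-1})$.*

PROOF. The conclusion holds exactly when $L\sim\ln a^{-d}$. Along a subsequence with $a\to0$, this is the stated condition. Along one with $a$ bounded away from zero, both $L/d$ and $d$ tend to infinity, and both conditions fail. □

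Theorem 2.1 also limits the finite sample estimate
$$\mathbb P\big(\omega_n(a)>s\sqrt{a^d}\big)\le C_d\,a^{-d}\exp[-(1-\delta)s^2/2]$$
of Stute's Theorem 1.5. Let $a=d^{-\beta}$ with $\beta>0$, let $d\to\infty$, and take $n$ as in Theorem 2.1. If the estimate is to hold for $s\le\sqrt{2L}$, then
$$\ln C_d\ge(1-\delta-\beta\delta-o(1))\,d\ln d.$$

## 3. Kernel density estimators

For fixed $d$, Stute's law for kernel estimators was extended by Giné and Guillou (2002) and Mason (2004). Kim et al. (2019) give finite sample uniform bounds, without exact constants. In growing dimension, McDonald (2017) studies minimax rates, and Biroli and Mézard (2024) study the estimator at a single point.

A *kernel* will be any bounded Borel function $K$ of bounded support with $\int K=1$. It may change sign. For each $d$ fix a kernel $K$, a density $f$ of $\mu$, and a Borel set $T$. Put
$$K_t(x)=K((t-x)/a),\qquad f_n(t)=a^{-d}\mu_nK_t,\qquad \sigma(t)=\|K_t\|_\mu,$$
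and
$$\Delta_n=\sup_{t\in T}\frac{|\alpha_n(K_t)|}{\sigma(t)}=\sup_{t\in T}\frac{\sqrt n\,a^d\,|f_n(t)-\mathbb Ef_n(t)|}{\sigma(t)}.\tag{3.1}$$
In Stute's setting $\sigma^2(t)\sim a^df(t)\int K^2$, and his Theorem 3.1 says that $\Delta_n\sim\sqrt{2\ln a^{-d}}$.

When $K$ varies with $d$, the bandwidth alone does not fix the scale. We use instead the effective volume
$$v=a^dv_0,\qquad v_0=\|K\|_1^2/\|K\|_2^2\le|\operatorname{supp}K|.$$
Thus $v\le a^d$ if $K$ is supported by a unit cube.

Call $W_t=t-a\operatorname{supp}K$ the window at $t$. We assume that, for a constant $M$,
$$|T|\ge M^{-d},\qquad M^{-d}\le f(x)\le Mf(y)\quad(x,y\in W_t,\ t\in T).\tag{3.2}$$
This holds for the uniform density on $[0,1]^d$ if $T=[\frac14,\frac34]^d$, $a\le\frac12$ and $\operatorname{supp}K\subset[-\frac12,\frac12]^d$. It also holds for the standard normal density if $T$ is the centered ball of radius $\sqrt d$ and $W_t$ lies within distance $d^{-1/2}$ of $t$. The condition on the sample size is
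$$\frac{n\inf_T\sigma^2(t)}{L\,\|K\|_\infty^2}\to\infty.\tag{3.3}$$

**THEOREM 3.1.** *Let the kernels be arbitrary, and put*
$$L^*=\ln v^{-1}+\tfrac12d\ln d.$$
*Assume (3.2), $L^*\to\infty$, and (3.3) with $L=L^*$. Then for each $\delta>0$ there is $c>0$ such that eventually*
$$\mathbb P\big(\Delta_n<(1-\delta)\sqrt{2L^*}\big)\le e^{-cL^*}.$$

The geometric input concerns the autocorrelation
$$r(z)=\|K\|_2^{-2}\int|K(x)K(x+z)|\,dx.$$
Since $\int r=v_0$, Markov's inequality gives $|\{r\ge\rho\}|\le v_0/\rho$. In high dimension much more is true.

**LEMMA 3.2.** *For every kernel and $0<\rho<1$,*
$$|\{r\ge\rho\}|\le\rho^{-2d}\Big(\frac e{2d}\Big)^{d/2}v_0.$$

PROOF. Let $s=2d$ and $2/p=1+1/s$. The sharp Young inequality (Beckner, 1975; Brascamp and Lieb, 1976) states that
$$\|g*\tilde g\|_s\le(C_p^2/C_s)^d\|g\|_p\|\tilde g\|_p,\qquad C_p^2=p^{1/p}/(p')^{1/p'},$$
where $p'$ is the conjugate exponent. Here $C_p\le1$ because $p\le2$, and $C_s^{2s}=s(1-1/s)^{s-1}\ge s/e$. Hölder's inequality gives $\|K\|_p^{2s}\le\|K\|_1^2\|K\|_2^{2s-2}$. Taking $g=|K|$ and $\tilde g(x)=g(-x)$, we obtain $\int r^s\le(e/s)^{d/2}v_0$. Now apply Markov's inequality to $r^s$. □

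We call $K$ *log-concave* if it is nonnegative and upper semicontinuous, $\ln K$ is concave, and the origin has been placed at a maximum of $K$.

**THEOREM 3.3.** *Let the kernels be log-concave, and put*
$$A=\{r\ge\tfrac12\},\qquad L=\ln\frac1{a^d|A|}.\tag{3.4}$$
*Then, with an absolute constant $C$,*
$$\ln v^{-1}+\tfrac12d\ln d-Cd\le L\le\ln v^{-1}+d\ln d+Cd.\tag{3.5}$$
*If (3.2) and (3.3) hold and $L\to\infty$, then $d=o(L)$ and*
$$\Delta_n/\sqrt{2L}\to1$$
*in probability, and almost surely under (2.1).*

The two theorems give the range of Stute's norming at once.

**COROLLARY 3.4.** *Let $v\to0$. Under the hypotheses of Theorem 3.1, $\Delta_n/\sqrt{2\ln v^{-1}}\to1$ in probability only if*
$$d\ln d=o(\ln v^{-1}).$$
*Under the hypotheses of Theorem 3.3, this condition is also sufficient.*

Theorem 3.1 is sharp. Let $K(x)=\prod k(x_i)$, where $k$ is a fixed even Lipschitz log-concave kernel, such as Epanechnikov's. Since $\int kk'=0$,
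$$1-r(z)=\frac{\|K(\cdot+z)-K\|_2^2}{2\|K\|_2^2}\le\frac{\|z\cdot\nabla K\|_2^2}{2\|K\|_2^2}=\frac{\|k'\|_2^2}{2\|k\|_2^2}\sum z_i^2 .$$
So $A$ contains a Euclidean ball of fixed radius, and $|A|\ge(c/\sqrt d)^d$. As $\ln v_0=O(d)$, (3.5) yields
$$L=L^*+O(d)=d\ln(\sqrt d/a)+O(d).$$

For an illustration, let $\mu$ be uniform, $a^d=n^{-\beta}$ with $0<\beta<1$, and $d\sim\nu\ln n/\ln\ln n$ with $\nu>0$. All growth conditions hold because $C^d=n^{o(1)}$. Stute's limit $1$ is then replaced, almost surely, by
$$\sqrt{1+\vartheta\nu/\beta}.$$
Here $\vartheta=\frac12$ for these product kernels, $\vartheta=1$ for $\omega_n$, and $\vartheta=2$ for the standardized modulus.

## 4. Applications to convex windows

Let $K=1_D$, where $D$ is a convex body of volume one containing the origin. Then $f_n(t)=\mu_n(t-aD)/a^d$, and $L$ has a geometric meaning.

**THEOREM 4.1.** *For $K=1_D$, the quantity (3.4) satisfies $L=d\ln(\partial(D)/a)+O(d)$, uniformly in $D$. Hence, under the hypotheses of Theorem 3.3,*
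$$\sup_{t\in T}\frac{|\alpha_n(t-aD)|}{\sqrt{2\mu(t-aD)\,d\ln(\partial(D)/a)}}\to1$$
*in probability, and almost surely under (2.1).*

PROOF. For a unit vector $u$, let $p(u)$ be the $(d-1)$-volume of the projection of $D$ on $u^\perp$. The polar projection body is
$$\Pi^*D=\{su:u\text{ a unit vector},\ 0\le s\le1/p(u)\}.$$
We follow Schmuckenschläger (1992). If $l(y)$ is the length of the chord of $D$ above $y\in u^\perp$, then $r(su)=\int(l(y)-s)_+\,dy$. Thus $r(su)\ge1-sp(u)$, and the right derivative at $s=0$ is $-p(u)$. Since $r$ is log-concave, also $r(su)\le e^{-sp(u)}$. Therefore
$$\tfrac12\Pi^*D\subset A\subset\Pi^*D.$$
Giannopoulos and Papadimitrakis (1999) proved that $c\le\partial(D)|\Pi^*D|^{1/d}\le C$ for all convex bodies of volume one, with absolute constants. The assertion follows. □

The isoperimetric inequality and its reverse (Ball, 1991) give $c\sqrt d\le\partial(D)\le Cd$. Ellipsoids attain the lower order, and so attain the bound of Theorem 3.1. The cube has $\partial(D)=2d$. The naive estimator is thus asymptotically the noisiest of all convex windows of a given volume.

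Condition (3.3) cannot be weakened to a positive finite limit. For $d=1$ the next result is of the type found by Mason, Shorack and Wellner (1983).

**THEOREM 4.2.** *Let $K=1_D$. Assume (3.2), with $f=1$ on all windows. If $L\to\infty$ and $na^d/L\to\tau\in(0,\infty)$, then*
$$\sup\nolimits_Tf_n(t)\to y_\tau^+,$$
*where $y^+_\tau>1$ solves $h(y)=1/\tau$. If $\tau>1$, then also $\inf_Tf_n(t)\to y_\tau^-$, the solution in $(0,1)$. The limits hold in probability, and almost surely under (2.1).*

Take, for example, a uniform sample, the cubical window, $T=[\frac14,\frac34]^d$, and
$$d=\lfloor\ln n\rfloor,\qquad a^d=n^{-1}\ln n\,\ln\ln n.$$
Then $(a^d)$ is a bandsequence in Stute's sense, which for fixed $d$ ensures uniform consistency. Here, however, $\tau=1$. So $\sup_Tf_n\to e$ almost surely, although $f=1$.

## 5. A further application

Erdős and Rogers (1962) covered $\mathbb R^d$ by translates of any convex body with density $(1+o(1))d\ln d$ and multiplicity at most $(e+o(1))d\ln d$. Dumer (2007) halved the density for balls. Bukh et al. (2025) attained Dumer's density with multiplicity at most $(1.795\ldots+o(1))d\ln d$. They also showed that random periodic coverings need the coefficient $\frac12$ for every convex body, and $1$ for the cube.

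Their result is the closest precedent we know for the two extremes in (3.5). In fixed dimension, the shape of the body already enters a lower order term of the covering theorem of Janson (1986). Theorem 4.2 gives a bound adapted to each body.

**COROLLARY 5.1.** *Let $\delta>0$ and $d\ge d_0(\delta)$. For every convex body $D\subset\mathbb R^d$ there is a periodic covering of $\mathbb R^d$ by translates of $D$, with density at most $(1+\delta)d\ln\partial(D)$ and multiplicity at most $(e+\delta)d\ln\partial(D)$.*

For balls, the coefficient of $d\ln d$ in the multiplicity is thus $e/2=1.359\ldots$.

PROOF. It suffices to treat an arbitrary sequence of bodies with $d\to\infty$, $|D|=1$ and $0\in D$. Put $G=D-D$, and define $a$ by $|4aG|=1$. The Rogers–Shephard inequality $|D-D|\le4^d|D|$ gives $\frac1{16}\le a\le\frac14$. Hence $L\sim d\ln\partial(D)$.

By the Minkowski–Hlawka theorem, some lattice $\Gamma$ of determinant one has no nonzero point in $4aG$. A maximal packing by translates of $aG/2$ shows that $\mathbb R^d/\Gamma$ is covered by at most $8^d$ sets $T=z+aG$.

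Fix $\tau>1$, and draw $n=\lceil\tau La^{-d}\rceil$ uniform points from the torus. Each set $T-aD\subset z+2aG$ lies in a Borel fundamental domain. So Theorem 4.2 applies to $T$, with an exceptional probability at most $e^{-cL}$ that does not depend on $z$. Since $8^de^{-cL}\to0$, there is a sample for which every point of the torus lies in between $(y_\tau^--o(1))\tau L$ and $(y_\tau^++o(1))\tau L$ of the sets $\xi_i+aD$. We have $y_\tau^->0$ and $y_\tau^+<e$. Take $\tau$ close to one and rescale. □

## 6. Proofs

We use three standard estimates. Let $\mathscr E$ be a finite class of functions bounded by $V$ in absolute value.

Suppose first that they are centered. Put $Z=\max_{\mathscr E}\sum_{i\le k}g(\xi_i)$ and $w=k\max_{\mathscr E}\mu g^2+2V\mathbb EZ$. The versions of Talagrand's inequality due to Bousquet (2002) and Klein and Rio (2005) give, for $t,y>0$,
$$\ln\mathbb Ee^{t(Z-\mathbb EZ)}\le wt^2e^{tV},\tag{6.1}$$
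$$\mathbb P(|Z-\mathbb EZ|\ge y)\le2\exp[-y^2/(2w+3Vy)].\tag{6.2}$$

Suppose instead that $\|g\|_\mu<1$ on $\mathscr E$, and let $N(u)$ be the least number of brackets of width $u$ covering $\mathscr E$. By Lemma 3.4.2 of van der Vaart and Wellner (1996),
$$\mathbb E\max_{\mathscr E}|\alpha_k(g)|\le C\Big(J+\frac{J^2V}{\sqrt k}\Big),\qquad J=\int_0^1\sqrt{1+\ln N(u)}\,du.\tag{6.3}$$

In the setting of Section 1, put
$$X_k(\phi)=(nL)^{-1/2}\sum_{i\le k}(\phi(\xi_i)-\mu\phi),\qquad\Lambda_\phi(\lambda)=L^{-1}\ln\mathbb Ee^{\lambda LX_n(\phi)}.$$
Let $\psi(\lambda)=(e^{\gamma\lambda}-1-\gamma\lambda)/\gamma^2$, read as $\lambda^2/2$ if $\gamma=0$. Its Legendre transform is $\psi^*(x)=h(1+\gamma x)/\gamma^2$, respectively $x^2/2$. So $\psi^*(x_\gamma)=1$.

Fix a real $\lambda$, and put $\theta=\lambda\sqrt{L/n}$. The functions $\theta\phi$ are uniformly bounded, and in both regimes
$$(n/L)\,\mu(e^{\theta\phi}-1-\theta\phi)=(\psi(\lambda)+o(1))\|\phi\|_\mu^2.$$
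For $y=\mu(e^{\theta\phi}-1)$ we have $|y|\le C|\theta|\,\mu|\phi|$ and $y-Cy^2\le\ln(1+y)\le y$. Hence, uniformly in $\phi\in\mathscr F$,
$$\psi(\lambda)\|\phi\|_\mu^2-C(\mu|\phi|)^2-o(1)\le\Lambda_\phi(\lambda)\le\psi(\lambda)+o(1).\tag{6.4}$$

**PROOF OF THEOREM 1.1.** We combine a weak second moment bound with concentration, a device used by Frieze (1990).

By a diagonal argument, (O) holds with some $\rho\to0$, $\rho\ge1/L$. Suppose that $k$ of the functions have $\mu|\phi|>\sqrt{2\rho}$. The average $g$ of their absolute values satisfies
$$2\rho<(\mu g)^2\le\mu g^2\le1/k+\rho,$$
so $k<L$. Discard these functions. We retain $\phi_1,\dots,\phi_N$ with $e^{L-o(L)}\le N\le e^L$. By (6.4), $\Lambda_{\phi_j}(\lambda)\to\psi(\lambda)$ for each $\lambda$, uniformly in $j$.

Fix $0<x<x_\gamma$, and choose $\lambda>0$ with $\psi'(\lambda)=x$. Let $\delta$ be so small that $\psi^*(x)+\lambda\delta<1$. Put
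$$Y_j=\exp\big(L[\lambda X_n(\phi_j)-\Lambda_{\phi_j}(\lambda)]\big),\qquad Y=\sum_jY_j\,1\{|X_n(\phi_j)-x|\le\delta\}.$$
Then $\mathbb EY_j=1$. For small fixed $t>0$,
$$\mathbb EY_j1\{X_n(\phi_j)>x+\delta\}\le\exp\big(L[\psi(\lambda+t)-\psi(\lambda)-t(x+\delta)+o(1)]\big)\to0.$$
The other tail is treated in the same way, with $\lambda-t$. So eventually $\mathbb EY\ge N/2$.

The diagonal terms of $\mathbb EY^2$ add up to at most $N\exp(L[\psi^*(x)+\lambda\delta+o(1)])\le N^2$. For $i\ne j$, the covariance of $e^{\theta\phi_i}-1$ and $e^{\theta\phi_j}-1$ is at most
$$C\theta^2\big(\mu|\phi_i\phi_j|+\mu|\phi_i|\,\mu|\phi_j|\big)\le3C\theta^2\rho.$$
Therefore
$$\mathbb EY_iY_j=\Big(1+\frac{\operatorname{Cov}(e^{\theta\phi_i},e^{\theta\phi_j})}{\mu e^{\theta\phi_i}\,\mu e^{\theta\phi_j}}\Big)^n\le e^{C\rho L}=e^{o(L)}.$$
With $Z=\max_jX_n(\phi_j)$, it follows that
$$\mathbb P(Z\ge x-\delta)\ge\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge e^{-o(L)}.\tag{6.5}$$

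Jensen's inequality and (6.4) give $\mathbb EZ\le1+\psi(1)+o(1)$. So (6.2) applies with $V,w=O(1/L)$, and
$$\mathbb P(|Z-\mathbb EZ|\ge\delta)\le2e^{-cL}.$$
Comparison with (6.5) forces $\mathbb EZ\ge x-2\delta$. Thus $\mathbb P(Z<x-3\delta)\le2e^{-cL}$. Since $x$ can be taken close to $x_\gamma$ and $\delta$ small, the theorem follows. □

**PROOF OF THEOREM 1.2.** Enlarge $B$ so that all functions in $\mathscr F$ are bounded by $B\sqrt{n/L}$, and truncate the brackets at this level. Put $R=(B+4)/\delta$. Choose $0<\varepsilon<\frac12$ with $8\varepsilon^2R^2e^{4BR}\le\frac12$. Let $\mathscr N$ be the $\varepsilon$-dense set given by (N).

Fix $\phi_0\in\mathscr N$ and one of the subclasses in (B). Let $\mathscr G$ consist of its members within distance $\varepsilon$ of $\phi_0$. We claim that eventually, uniformly in these choices,
$$\mathbb P\Big(\max_{k\le2n}\sup_{\mathscr G}|X_k(\phi-\phi_0)|>2\delta\Big)\le e^{L-R\delta L},\tag{6.6}$$
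with outer probability if necessary.

We first pass to a finite class. Choose $m\ge1$ with $2^{-m}\le\varepsilon$ and $2^{1-m}\sqrt{n/L}\le\delta$. For $\phi\in\mathscr G$, intersect $m$ brackets from (B) that contain $\phi$ and have widths $2^{-1},\dots,2^{-m}$. Let $\mathscr E$ consist of the functions $\pm(g-\phi_0)$, where $g$ is an endpoint of such an intersection. With $Z_k=\max_{\mathscr E}X_k$,
$$\sup\nolimits_{\mathscr G}|X_k(\phi-\phi_0)|\le Z_k+\delta\qquad(k\le2n).$$

The class $\mathscr E$ has at most $e^{Cdm^2}$ elements, all of norm at most $2\varepsilon$. For $j\le m$ it is covered by $2(B2^j)^{Bd}$ brackets of width $2^{-j}$. So $J\le C\sqrt d$, whatever the value of $m$, and (6.3) gives
$$\mathbb EZ_{2n}\le C\big(\sqrt{d/L}+d/L\big)=o(1).$$
By (6.1) with $t=RL$ and $V=4B/L$, eventually
$$\ln\mathbb Ee^{RLZ_{2n}}\le L\big[R\,\mathbb EZ_{2n}+(8\varepsilon^2+8B\,\mathbb EZ_{2n})R^2e^{4BR}\big]\le L.$$
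Since $(Z_k)$ is a submartingale, Doob's inequality proves (6.6). There are at most $e^{(B+2)L}$ choices of $\phi_0$ and subclass. So all the events in (6.6) together have probability at most $e^{-L}$.

Next, Doob's inequality and (6.4) at $\lambda=\pm R$ give
$$\mathbb P\Big(\max_{\mathscr N}\max_{n\le k\le(1+\eta)n}|X_k(\phi)-X_n(\phi)|>\delta\Big)\le2e^{2L-R\delta L+C\eta L}\le e^{-L}.$$
Eventually $\eta\le\varepsilon$. Then each member of $\mathscr F'$ is within $\varepsilon$ of a member of $\mathscr N$, and conversely. Outside the exceptional events we therefore have
$$\big|\sup\nolimits_{\mathscr F'}X_k-\max\nolimits_{\mathscr N}X_n\big|\le3\delta\tag{6.7}$$
for all admissible $k$ and $\mathscr F'$.

Choose $\lambda>0$ with $\psi'(\lambda)=x_\gamma$. By (6.4) and (N),
$$\mathbb P(\max\nolimits_{\mathscr N}X_n>x_\gamma+\delta)\le e^{-\lambda\delta L+o(L)}.$$
Theorem 1.1 and (6.7), with $\mathscr F'=\mathscr F$ and $k=n$, show that $\max_{\mathscr N}X_n\ge x_\gamma-4\delta$ outside an event of probability $e^{-cL}$. So all the suprema in (6.7) lie within $7\delta$ of $x_\gamma$. Finally, $L^{-1/2}\alpha_k=\sqrt{n/k}\,X_k$. □

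**BLOCKING.** The almost sure statements share one reduction. In each application $d=o(L)$, and for fixed $d$, two bandwidths $a,a'$ satisfy $|L-L'|\ge|d\ln(a/a')|$. Group the indices $n$ according to the values of
$$d_n,\qquad\ell=\lfloor L_n\rfloor,\qquad\lfloor\ell L_n\rfloor,\qquad\lfloor\ell\ln n\rfloor.$$
Within a group, $n$ and $a_n^d$ vary by a factor of at most $e^{1/\ell}$. Under (2.1) we have $\ln n\le e^{o(\ell)}$, so at most $e^{o(\ell)}$ groups have a given $\ell$.

Regard each group as one problem, with $n$ its least index and $a$ its largest bandwidth. If Theorem 1.2 covers all bandwidths of the group, the exceptional probabilities sum to at most $\sum_\ell e^{o(\ell)-c\ell}<\infty$, and the Borel–Cantelli lemma applies.

It therefore suffices to verify (O), (N) and (B) for a class containing all bandwidths $b\in[b_0,a]$, where $(b_0/a)^d\to1$, and to check that each single bandwidth gives an $o(1)$-dense subclass. We may assume $(b_0/a)^d\ge\frac12$. The case $b_0=a$ gives convergence in probability without (2.1). Absolute values are handled by using both $\mathscr F$ and $-\mathscr F$.

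For rectangles we need the following bound; compare Gnewuch (2008).

**LEMMA 6.1.** *Let $Q\subset\mathbb R^d$ be a rectangle and $0<u\le1$. There are at most $2(2e/u^2)^{2d}$ pairs $I^-\subset I^+$, with $|I^+\setminus I^-|\le3u|Q|$, such that every subrectangle of $Q$ lies between the members of some pair.*

PROOF. Take $Q=[0,1]^d$ and $k=\lceil d/u\rceil$. If $I=\prod(x_i,y_i]$ has $|I|\ge u$, then $\sum(x_i+1-y_i)\le\ln(1/u)$. So the $2d$ integers $\lfloor kx_i\rfloor$, $\lfloor k(1-y_i)\rfloor$ have sum at most $2d/u^2$. There are at most $(2e/u^2)^{2d}$ such vectors. Each determines an outer rectangle and a possibly empty inner one, which differ in measure by at most $2d/k\le2u$.

A rectangle of measure less than $u$ lies in one of measure $u$. For it, use the corresponding outer rectangle and $I^-=\varnothing$. □

**PROOF OF THEOREM 2.1.** Put $m=d(1-a)/a$. Since $m\ge\ln a^{-d}\to\infty$, we have $d=o(L)$. Let
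$$\mathscr F=\{a^{-d/2}1_I:I\in\mathscr J(0,a)\}.$$
Then (G) holds. Shrinking each rectangle by the factor $b/a$ shows that $\mathscr J(0,b)$ gives an $o(1)$-dense subclass.

Each $I\in\mathscr J(0,a)$ lies in a cube $Q$ of side $a(1+1/d)$ whose lower corner belongs to $(a/d)\mathbb Z^d\cap[0,1-a]^d$. There are at most $(m+1)^d=e^{L+o(L)}$ such cubes, and $|Q|\le ea^d$. Lemma 6.1 now gives both (B) and (N).

Two cubes of side $a$, with lower corners $z,z'\in[0,1-a]^d$, overlap in measure
$$a^d\prod(1-|z_i-z_i'|/a)_+\le a^d\exp\Big(-\sum|z_i-z_i'|/a\Big).$$
Let $R=\ln(1/\rho)$, and take a maximal set of corners with mutual $\ell_1$-distances greater than $Ra$. An $\ell_1$-ball of radius $Ra$ has volume $(2Ra)^d/d!$. So the number of corners is at least
$$\frac{(1-a)^d\,d!}{(2Ra)^d}\ge\Big(\frac m{2eR}\Big)^d=e^{L-o(L)}.$$
This is (O). □

**PROOF OF THEOREM 2.2.** Since $a^d\to0$, we have $d^2/a\to\infty$, so $d=o(L)$. Let
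$$\mathscr F=\{|I|^{-1/2}1_I:I\in\mathscr J(qb_0,a)\}.$$
Again (G) holds. Extending or shortening each side by a factor of at most $a/b_0$ moves any of these rectangles into $\mathscr J(qb,b)$. The two normalized indicators have inner product at least $(b_0/a)^{d/2}\to1$. So each bandwidth gives an $o(1)$-dense subclass.

Round the endpoints of $I$ outward to multiples of $qa/(2d)$. The resulting rectangle $Q$ satisfies $|Q|\le e^2|I|$. There are at most $(Cd/a)^d(Cd)^d=e^{L+O(d)}$ possibilities for $Q$. The functions assigned to $Q$ have the form $s|Q|^{-1/2}1_I$, with $I\subset Q$ and $1\le s\le e$. Lemma 6.1 and a grid for $s$ give (B) and (N).

For rectangles $I,I'\in\mathscr J(qa,a)$ with endpoints $(x,y)$ and $(x',y')$,
$$\frac{|I\cap I'|}{\sqrt{|I||I'|}}\le\exp\Big(-\frac1{2a}\sum(|x_i-x_i'|+|y_i-y_i'|)\Big).$$
Indeed, if they intersect, then $|J\cap J'|/|J|\le e^{-|J\setminus J'|/a}$ for each pair of corresponding sides $J,J'$, and likewise with $J$ and $J'$ exchanged.

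The admissible endpoints fill a volume of at least $((1-q)a/2)^d$ in $\mathbb R^{2d}$. An $\ell_1$-ball of radius $2Ra$ there has volume at most $(2eRa/d)^{2d}$. With $R=\ln(1/\rho)$, a maximal separated set thus has at least $e^{L-O(d)}$ elements. This is (O). □

**PROOF OF THEOREM 3.1.** By (3.2), $v\le|W_t|\le M^d$. Hence
$$L^*/d\ge\tfrac12\ln d-\ln M.\tag{6.8}$$
Together with $L^*\to\infty$, this gives $d=o(L^*)$.

Put $\phi_t=K_t/\sigma(t)$. Condition (3.3) is (G). By (3.2),
$$M^{-1}f(x)\le\frac{\sigma^2(t)}{a^d\|K\|_2^2}\le Mf(x)\qquad(x\in W_t),\tag{6.9}$$
and so $\mu|\phi_t\phi_{t'}|\le Mr((t-t')/a)$.

Choose points of $T$ one at a time, each outside the translates of $a\{r\ge\rho/M\}$ by the earlier points. This produces at least
$$\frac{M^{-d}}{a^d\,|\{r\ge\rho/M\}|}\tag{6.10}$$
functions with pairwise $\mu|\phi_t\phi_{t'}|\le\rho$. By Lemma 3.2, the number (6.10) is at least $e^{L^*-O(d)}$. So (O) holds, and Theorem 1.1 applies. □

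**PROOF OF THEOREMS 3.3 AND 4.2.** The statistic $\Delta_n$ does not change if $K$ is multiplied by a constant or $a$ is absorbed into $K$. So assume $K(0)=1$ and $a=1$.

The function $r$ is even and continuous, and it is log-concave by Prékopa's theorem. Hence $A$ is the unit ball of a norm $\|\cdot\|_A$. Concavity of $\ln r$ along rays gives
$$r(z)\ge2^{-\|z\|_A}\ \text{ if }\|z\|_A\le1,\qquad r(z)\le2^{-\|z\|_A}\ \text{ if }\|z\|_A\ge1.\tag{6.11}$$
In particular,
$$v_0=\int r\le2\int2^{-\|z\|_A}\,dz=2\,d!\,(\ln2)^{-d}|A|.$$
This and Lemma 3.2 prove (3.5). By (3.5), (6.8) and $L\to\infty$,
$$d=o(L),\qquad d\ln d=O(L).\tag{6.12}$$

Put $K_{t,b}(x)=K((t-x)/b)$ and
$$\mathscr F=\{K_{t,b}/\sigma(t):t\in T,\ b_0\le b\le1\}.$$
Since $K$ decreases along rays from the origin, $K_{t,b}$ increases with $b$. So $\|K_t-K_{t,b}\|_2^2\le(1-b^d)\|K\|_2^2$, and by (6.9),
$$\|K_t-K_{t,b}\|_\mu^2\le M(1-b^d)\sigma^2(t).\tag{6.13}$$
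Thus all members of $\mathscr F$ have norm at most one, each bandwidth gives an $o(1)$-dense subclass, and $\|K_{t,b}\|_\mu/\sigma(t)\to1$ uniformly.

*Condition (O).* For $\rho\le\frac12$, (6.11) gives $\{r\ge\rho/M\}\subset\log_2(M/\rho)A$. So the number (6.10) is at least $e^{L-O(d)}$.

*Condition (N).* The set $S=\operatorname{supp}K$ is convex, and $A\subset S-S$. A maximal family of disjoint windows $W_{t_i}$ has at most $M^d/|S|$ members, and $T\subset\bigcup(t_i+S-S)$. Since $|S-S|\le4^d|S|$, the set $T+A$ lies in a set of measure at most $(8M)^d$. Comparing volumes, we find for $0<\varepsilon\le1$ a subset of $T$ that is $\varepsilon$-dense for $\|\cdot\|_A$ and has at most
$$(16M/\varepsilon)^de^L\tag{6.14}$$
elements.

Let $t,t_0\in T$ with $\|t-t_0\|_A\le\varepsilon$. Their windows intersect, so (3.2) and (6.9) give
$$f\le M^2\sigma^2(t_0)/\|K\|_2^2\ \text{ on }W_t\cup W_{t_0},\qquad M^{-1}\le\sigma(t)/\sigma(t_0)\le M.\tag{6.15}$$
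By (6.11), $\|K_t-K_{t_0}\|_2^2\le2\varepsilon\|K\|_2^2$. Consequently
$$\|\phi_t-\phi_{t_0}\|_\mu\le2\|K_t-K_{t_0}\|_\mu/\sigma(t_0)\le2M\sqrt{2\varepsilon}.$$
Together with (6.12)–(6.14), this proves (N).

*Condition (B).* Apply (6.14) with $\varepsilon=d^{-2}$. By (6.12), this divides $\mathscr F$ into $e^{O(L)}$ subclasses, in each of which $\|t-t_0\|_A\le d^{-2}$ for some $t_0\in T$. It remains to bracket one such subclass.

Let $\kappa=2^{-d-5}$ and $S_0=\{K\ge\kappa\}$. From $K(x/2)^2\ge K(x)$ we get $\int K\le2^d\int K^2$. Hence
$$\int_{S_0^c}K^2\le\kappa\int K\le\tfrac1{32}\int K^2.$$
If $z\notin S_0-S_0$, the Cauchy–Schwarz inequality gives $r(z)\le2/\sqrt{32}<\frac12$. So $A\subset S_0-S_0$. John's theorem provides a point $x_0$ and a centered ellipsoid $E$ with $x_0+E\subset S_0\subset x_0+dE$. It follows that $A\subset2dE$.

For $0<s\le\frac12$ and $z\in sE$, both points $x_0\pm z/s$ lie in $S_0$. Apply log-concavity to the identities
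$$x+z=(1-s)\frac{x-sx_0}{1-s}+s\Big(x_0+\frac zs\Big),\qquad\frac{x+sx_0}{1+s}=\frac{x+z}{1+s}+\frac s{1+s}\Big(x_0-\frac zs\Big).$$
Since $K\le1$, we obtain
$$K^-(x):=\kappa^sK\Big(\frac{x-sx_0}{1-s}\Big)\le K(x+z)\le\kappa^{-s}K\Big(\frac{x+sx_0}{1+s}\Big)=:K^+(x).$$

Given $0<u\le1$, put $s=u/(2d)$. Cover $t_0+d^{-2}A$ by at most $(17/u)^d$ translates of $u(8d^2)^{-1}A$, which is a subset of $(s/2)E$. Divide $[b_0,1]$ into at most $2/u$ intervals $[b_1,b_2]$ with $b_2^d-b_1^d\le u$. If $t$ lies in the translate with center $t_1$ and $b\in[b_1,b_2]$, then $b_1\ge\frac12$ implies
$$K^-((t_1-x)/b_1)\le K_{t,b}(x)\le K^+((t_1-x)/b_2).$$
In Lebesgue measure, the squared width of this bracket is at most
$$\|K\|_2^2\big[b_2^d(1+s)^d\kappa^{-2s}-b_1^d(1-s)^d\kappa^{2s}\big]\le Cu\|K\|_2^2.$$

Multiply both endpoints by the indicator of $\{f\le M^2\sigma^2(t_0)/\|K\|_2^2\}$. By (6.15) the bracket still contains $K_{t,b}$. In $L^2(\mu)$ its width is now at most $CM\sqrt u\,\sigma(t_0)$, and its endpoints have norm at most $CM\sigma(t_0)$.

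Finally, divide the range $[M^{-1},M]$ of $\sigma(t_0)/\sigma(t)$ into intervals of length at most $u$. The subclass is then covered by $(C/u)^{d+2}$ brackets of width $C\sqrt u$, where $C$ depends only on $M$. This is (B).

Under (3.3) the class satisfies (G), and Theorem 3.3 follows from Theorem 1.2.

In the setting of Theorem 4.2, every member of $\mathscr F$ is $v^{-1/2}$ times an indicator, and $nv/L\to\tau$. So $\mathscr F$ satisfies (P) with $\gamma=\tau^{-1/2}$. If $\tau>1$, then $-\mathscr F$ satisfies (P) with $\gamma=-\tau^{-1/2}$. Since
$$f_n(t)=1+\alpha_n(\phi_t)/\sqrt{nv},$$
the limits are $1+\gamma x_\gamma=y_\tau^\pm$. □
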